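\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ft}{\mathfrak{t}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Tree cumulants, rank cuts and latent forests]{Tree cumulants, rank cuts and the marginal likelihood of latent forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the asymptotics of the marginal likelihood of the general Markov model, with any number $k$ of states, at every positive parameter whose transition matrices are invertible or of rank one. For trivalent trees rooted at a leaf the result holds for symmetric Dirichlet priors with parameter at least $\max\{1,(k-1)/2\}$, and the bound $(k-1)/2$ cannot be lowered. The proof uses tree cumulants for arbitrary state spaces and a new volume formula. On any tree with matrices of any sizes on its edges, the volume of the set where all leaf-to-leaf products are small is governed by a minimum cut problem with quadratic costs. For latent forests with arbitrary cardinalities, under a corresponding condition on the prior, this bounds the learning coefficient from below, with equality under an explicit combinatorial condition. As an application we find the exact rate at which Bayes factors favour trees that group infinitely long branches together.
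\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

For a regular statistical model the logarithm of the marginal likelihood is approximated by the maximized log-likelihood minus $\frac d2\log N$, where $d$ is the dimension and $N$ is the sample size. For models with hidden variables the number $d/2$ must be replaced by the \textit{learning coefficient}, which depends on the singularities of the parametrization over the true distribution \cite{watanabe}. These coefficients determine which model a Bayesian procedure selects, and they are the input of the singular information criterion of \cite{drtonplummer}. They are usually hard to compute.

Tree cumulants were introduced by Zwiernik and Smith \cite{zs} and placed in the general framework of $L$-cumulants by Zwiernik \cite{lcum}. They give binary tree models a monomial parametrization, which was used in \cite{zbic} to find learning coefficients for trivalent trees. Binary stars were treated earlier by Rusakov and Geiger \cite{rusakov}, and Gaussian trees with scalar variables later by Drton, Lin, Weihs and Zwiernik \cite{dlwz}. In all these cases an edge carries a single correlation. With more than two states, as in the case of DNA, an edge carries a matrix. A product of matrices can be small although none of the factors is, and so the monomial methods do not apply. In this paper we develop a replacement for them.

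We first fix the setting. Let $T=(V,E)$ be a rooted tree with leaves $[n]$ and at least one inner vertex. The variable $X_v$ takes values in $\{0,\ldots,m_v\}$, so that it has $k_v=m_v+1\geq 2$ states. The parameter $\theta$ consists of the distribution of the root and a transition matrix $M_v$ from the parent ${\rm pa}(v)$ to $v$ for every other vertex. The inner vertices are hidden and $p_\theta$ is the distribution of the leaves. For a prior density $\varphi$ and an independent sample $X^{(1)},\ldots,X^{(N)}$ from $p^*=p_{\theta^*}$ the \textit{marginal likelihood} is
$$
I_N\quad=\quad\int\prod_{s=1}^N p_\theta(X^{(s)})\,\varphi(\theta)\,d\theta .
$$
By $\hat\ell_N$ we denote the maximum of the log-likelihood. The \textit{Dirichlet$(\alpha)$ prior} makes the root distribution and all rows of all $M_v$ independent and symmetric Dirichlet with parameter $\alpha$.

\begin{defn}\label{def:forest}
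An edge is \textit{null} if its transition matrix has rank one. It is \textit{regular} if this rank equals $k_v$ for each hidden endpoint $v$. Let $F$ be a subforest of $T$ which contains all the leaves and in which every hidden vertex has degree at least two. A parameter $\theta^*$ with positive entries is a \textit{forest point with support $F$} if the edges of $F$ are regular and all other edges are null. We set
$$
d(F)\quad=\quad\sum_{v\in F}m_v+\sum_{uv\in F}m_um_v-\sum_{v:\,\deg_F(v)=2}k_vm_v .
$$
\end{defn}

The number $d(F)$ is the dimension of the model on $F$. Every positive parameter whose edges are all regular or null gives the same distribution as a forest point (Remark~\ref{rem:prune}). If the hidden variables are binary, this covers every positive parameter. The most important case of our main result is the following.

\begin{thm}\label{th:gmm}
Let $T$ be a trivalent tree rooted at a leaf and let $k_v=k$ for all $v$. Take the Dirichlet$(\alpha)$ prior with $\alpha\geq\max\{1,(k-1)/2\}$. Let $\theta^*$ be a forest point with support $F$, and let $w$ be the number of pairs consisting of a vertex of $F$ and an incident edge which is not in $F$. Then
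$$
\log I_N\quad=\quad\hat\ell_N-\Big(\frac{d(F)}2+\frac{(k-1)^2}{4}\,w\Big)\log N+O_P(\log\log N).
$$
If $\alpha>(k-1)/2$ then the remainder is $O_P(1)$.
\end{thm}

For $\alpha<(k-1)/2$ the formula fails on all large trees (Proposition~\ref{prop:sharp}). The general result, Theorem~\ref{th:main}, allows arbitrary degrees, rootings and cardinalities. There $(k-1)^2w$ is replaced by the value of an integer quadratic program, which we call the minimum \textit{rank cut}.

The main step is Theorem~\ref{th:volume}, which involves no probability. Put a matrix on every edge of a tree and require all products along paths between leaves to have norm at most $\delta$. We show that, up to logarithmic factors, this set has volume $\delta^{\kappa/2}$, where $\kappa$ is the cost of a minimum rank cut. For a path with two edges this is the singularity of reduced rank regression at zero, computed by Aoyagi and Watanabe \cite{aw}. Longer paths give deep linear networks, treated by Aoyagi \cite{aoyagi} and by Pepin Lehalleur and Rim\'anyi \cite{lr}, who also use a quadratic integer program. Stars with one-dimensional leaves occur in factor analysis \cite{factor}, and $1\times1$ matrices occur in \cite{dlwz,zbic}. Our proof handles all trees and all sizes at once and does not use resolution of singularities. For Bayesian networks with larger hidden state spaces, upper bounds on learning coefficients were given in \cite{yamazaki}.

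Three cases are not settled here. We do not treat edges of intermediate rank. We do not compute the coefficient for priors below the threshold, which for $k\geq4$ include the uniform prior. Finally, for cardinalities which violate the combinatorial condition in Theorem~\ref{th:main} we obtain only an inequality.

The paper is organized as follows. Section~\ref{sec:cuts} introduces rank cuts. In Section~\ref{sec:cum} we extend the product formula for tree cumulants to arbitrary state spaces. The volume formula is proved in Section~\ref{sec:volume} and applied to the marginal likelihood in Section~\ref{sec:ml}. In Section~\ref{sec:appl} we discuss the role of the prior and long branch attraction.

Throughout, $|\cdot|$ is the Euclidean norm, $\B$ is its unit ball and $\|\cdot\|$ is the operator norm. The letter $C$ and the symbols $\lesssim$, $\asymp$ refer to positive constants which do not depend on $\delta$ or $N$.

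\section{Rank cuts}\label{sec:cuts}

In this section $S$ is a tree with at least one edge and with a positive integer $m_v$ at every vertex. To distinguish $S$ from $T$ we call its leaves \textit{terminals}. We write $u\to v$ for an edge with one of its two orientations.

\begin{defn}\label{def:cut}
Let $l=(l_{uv})$ be nonnegative integers indexed by all oriented edges $u\to v$. Set $o_{uv}=m_u$ if $u$ is a terminal and $o_{uv}=\sum_{w\neq v}l_{wu}$ otherwise. We call $l$ a \textit{rank cut} if
\begin{itemize}
\item[(R1)] $l_{uv}=0$ whenever $v$ is a terminal,
\item[(R2)] $\sum_u l_{uv}\leq m_v$ for every $v$,
\item[(R3)] $l_{uv}\leq o_{uv}$ for every $u\to v$.
\end{itemize}
Its \textit{cost} is
$$
c(l)\quad=\quad\sum_{u\to v}(o_{uv}-l_{uv})(m_v-l_{uv}),
$$
and $\kappa(S)$ is the minimal cost. A rank cut is \textit{simple} if at each vertex $v$ of degree at least three at most one of the numbers $l_{uv}$ is nonzero.
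\end{defn}

One should think that a signal of rank $o_{uv}$ leaves $u$ and that only rank $l_{uv}$ arrives at $v$. The corresponding summand is the codimension of the matrices of rank $l_{uv}$ among all $m_v\times o_{uv}$ matrices. Condition (R2) leaves room for the signals arriving at $v$ to be orthogonal.

The vector $l=0$ is always a simple rank cut. Its cost is $c(0)=\sum_i m_im_{u(i)}$, where $i$ runs over the terminals and $u(i)$ is the neighbour of $i$. If $S$ is a single edge then there is no other rank cut. Let $D_v$ be the sum of $m_u$ over the neighbours $u$ of $v$. Expanding the cost and substituting the definition of $o_{uv}$ in the terms $o_{uv}m_v$ gives
\begin{equation}\label{eq:expand}
c(l)\quad=\quad c(0)+\sum_{u\to v}l_{uv}\,(l_{uv}+D_v-m_u-m_v-o_{uv}).
\end{equation}

\begin{prop}\label{prop:closed}
Suppose that $S$ has inner vertices, that all of them have degree at least three and $m_v=m$, and that $m_i\geq m$ for every terminal $i$. Put $\gamma_i=2m_i+m-D_{u(i)}$. Then $S$ has a simple minimum rank cut and
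$$
\kappa(S)\quad=\quad\sum_i\Big(m\,m_i-\max_{l\in\{0,\ldots,m\}}l(\gamma_i-l)\Big).
$$
If $m_i=m$ for all $i$, then $l=0$ is the only minimum rank cut and $\kappa(S)$ is $m^2$ times the number of terminals.
\end{prop}
\begin{proof}
If $u$ and $v$ are inner, then $o_{uv}\leq m$ by (R2) and $D_v-m_u\geq 2m$. Hence the summand of (\ref{eq:expand}) is at least $l_{uv}^2$. If $u=i$ is a terminal, the summand is $l_{iv}(l_{iv}-\gamma_i)$. This proves the lower bound. Two terminals $i,j$ adjacent to $v$ satisfy $\gamma_i+\gamma_j=2(m_i+m_j+m-D_v)\leq0$. So at most one terminal adjacent to $v$ has $\gamma_i>0$. Choosing the best $l_{iv}$ for these terminals and zero on all other oriented edges gives a simple rank cut which attains the bound. If all $m_i=m$ then all $\gamma_i\leq0$, and so $c(l)\geq c(0)+\sum l_{uv}^2$.
\end{proof}

\begin{exmp}
For a tripod with $m=3$ and $(m_1,m_2,m_3)=(7,3,3)$ we have $\gamma_1=4$. The best cut lets rank two pass from the first terminal, and $\kappa=39-4=35$.
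\end{exmp}

\begin{exmp}
Let $S$ be the path $1-v-2$ with all dimensions $m$. Then $c(l)=\sum_{i=1}^2\big((m-l_{iv})^2+ml_{iv}\big)$, which is minimized by $l_{1v}=l_{2v}=\lfloor m/2\rfloor$. Thus $\kappa/2=\lceil 3m^2/4\rceil$, the exponent known from reduced rank regression \cite{aw}.
\end{exmp}

\section{Tree cumulants for arbitrary state spaces}\label{sec:cum}

\subsection{Correlation coordinates}
Let $\theta$ have positive entries and let $p_v$ be the distribution of $X_v$. The vector $Y_v$ of indicators of the states $1,\ldots,m_v$ has a covariance matrix $\Sigma_v$ with determinant
$$
\Delta_v\quad=\quad\prod_{x=0}^{m_v}p_v(x).
$$
Put $Z_v=\Sigma_v^{-1/2}(Y_v-\E Y_v)$ and $R_{uv}=\E[Z_uZ_v^T]$. Then $R_{vu}=R_{uv}^T$ and $\|R_{uv}\|\leq1$. The constant function and the entries of $Z_v$ form an orthonormal basis of the functions of $X_v$. Hence the joint distribution of $X_u$ and $X_v$ has the Lancaster expansion $p_up_v(1+Z_u^TR_{uv}Z_v)$, see \cite{lancaster}, and the distribution of all the variables is
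\begin{equation}\label{eq:joint}
\prod_{v\in V}p_v\,\prod_{uv\in E}(1+Z_u^TR_{uv}Z_v).
\end{equation}
Moreover $\E[Z_u|X_v]=R_{uv}Z_v$. By the Markov property, for any two vertices $R_{uv}$ is the product of the edge matrices along the path from $u$ to $v$.

For every vertex define
$$
\beta_v\quad=\quad\frac12\Big(\sum_{u:\,{\rm pa}(u)=v}m_u-m_{{\rm pa}(v)}\Big),
$$
where the last term is omitted for the root.

\begin{lem}\label{lem:jac}
The marginals $(p_v)_{v\in V}$ and the matrices $(R_e)_{e\in E}$ are smooth coordinates on the interior of the parameter space, and
$d\theta=\prod_v\Delta_v^{-\beta_v}dp_v\prod_e dR_e$.
\end{lem}
\begin{proof}
Let $u={\rm pa}(v)$ and let $\eta_v$ be the $m_u\times m_v$ matrix with entries $M_v(x,y)-M_v(0,y)$ for $x,y\geq1$. We have $p_v(y)=M_v(0,y)+\sum_{x\geq1}p_u(x)\eta_v(x,y)$. Proceeding from the root, we can therefore replace $M_v$ by $(p_v,\eta_v)$ with Jacobian one. Since ${\rm Cov}(Y_u,Y_v)=\Sigma_u\eta_v$, we get $\eta_v=\Sigma_u^{-1/2}R_{uv}\Sigma_v^{1/2}$ and so $d\eta_v=\Delta_u^{-m_v/2}\Delta_v^{m_u/2}dR_{uv}$. It remains to multiply over the edges.
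\end{proof}

\begin{rem}\label{rem:prune}
The transition matrix of an edge $e$ has rank $1+{\rm rank}\,R_e$. So $e$ is null if and only if $R_e=0$. If a hidden vertex has only one edge which is not null, then summing (\ref{eq:joint}) over this vertex removes the factor of that edge. We can then set $R_e=0$ without changing $p_\theta$ or losing positivity. Repeating this turns any positive parameter with only regular and null edges into a forest point.
\end{rem}

\subsection{The product formula}
For $I\subseteq[n]$ let $T(I)$ be the subtree spanned by $I$. Let $\cT(I)$ be the lattice of partitions of $I$ whose blocks span vertex-disjoint subtrees, and let $\mathfrak m$ be its M\"obius function. With $\mu_I=\E\bigotimes_{i\in I}Z_i$ define the \textit{tree cumulant}
$$
\ft_I\quad=\quad\sum_{\pi\in\cT(I)}\mathfrak m(\pi,\hat1)\bigotimes_{B\in\pi}\mu_B .
$$
The entries of this tensor are $L$-cumulants in the sense of \cite{lcum}. Write $\overline\E$ for the expectation under which all $X_v$ are independent with distributions $p_v$. The next result extends the binary formula of \cite{zs}.

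\begin{prop}\label{prop:cum}
We have $\mu_I=\sum_{\pi\in\cT(I)}\bigotimes_{B\in\pi}\ft_B$, where $\ft_B=0$ for $|B|=1$ and otherwise
\begin{equation}\label{eq:cum}
\ft_B\quad=\quad\overline\E\Big[\bigotimes_{i\in B}Z_i\prod_{uv\in T(B)}Z_u^TR_{uv}Z_v\Big].
\end{equation}
\end{prop}
\begin{proof}
Denote the right-hand side of (\ref{eq:cum}) by $\tau_B$; it vanishes for $|B|=1$. Expanding (\ref{eq:joint}) writes $\mu_I$ as a sum over sets of edges. Since $\overline\E Z_v=0$, a term vanishes unless the vertices of degree one in its edge set are exactly the elements of $I$. The components of such an edge set are the trees $T(B)$ for a partition in $\cT(I)$ without singletons, and the term factors over them. Thus $\mu_I=\sum_{\pi}\bigotimes_{B\in\pi}\tau_B$. The partitions below $\nu\in\cT(I)$ are obtained by choosing an element of $\cT(B)$ for each $B\in\nu$. Hence $\bigotimes_{B\in\nu}\mu_B=\sum_{\pi\leq\nu}\bigotimes_{B\in\pi}\tau_B$, and M\"obius inversion gives $\ft_I=\tau_I$.
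\end{proof}

Formula (\ref{eq:cum}) can be evaluated one vertex at a time. Choose vectors $\xi_i\in\R^{m_i}$ for $i\in B$ and orient $T(B)$ towards some $j\in B$. Put $\omega_{uv}=\xi_u$ if $u$ is a leaf, and define
\begin{equation}\label{eq:messages}
\zeta_{uv}=R_{vu}\,\omega_{uv},\qquad
\omega_{uv}=\E\Big[Z_u\prod_{w\to u}\langle Z_u,\zeta_{wu}\rangle\Big]\quad\mbox{for inner }u.
\end{equation}
Then $\langle\ft_B,\bigotimes_i\xi_i\rangle=\langle\xi_j,\zeta_{uj}\rangle$, where $u$ is the neighbour of $j$. If only one edge $w\to u$ enters $u$ then $\omega_{uv}=\zeta_{wu}$.

\section{The volume formula}\label{sec:volume}

Let $S$ be a tree as in Section~\ref{sec:cuts}. Consider families $R$ of real $m_u\times m_v$ matrices $R_{uv}=R_{vu}^T$ indexed by the edges of $S$. For nonadjacent vertices let $R_{uv}$ be the product along the path, and let $R_{vv}$ be the identity. Define
$$
\cW(\delta)=\{R:\ \|R_e\|\leq1\mbox{ for all edges }e,\ \ \|R_{ij}\|\leq\delta\mbox{ for all terminals }i\neq j\}.
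$$

\begin{thm}\label{th:volume}
Let $\kappa=\kappa(S)$. The following hold for all small $\delta$.
\begin{itemize}
\item[(i)] $\delta^{\kappa/2}\lesssim\vol\cW(\delta)\lesssim\delta^{\kappa/2}\log^C(1/\delta)$. If the minimum rank cut is unique then the logarithm can be omitted.
\item[(ii)] Suppose that some minimum rank cut is simple and fix $\epsilon>0$. There is a set of families $R$ of volume $\gtrsim\delta^{\kappa/2}$ on which all $\|R_e\|\leq\epsilon$ and all tensors (\ref{eq:cum}) of $S$ are $O(\delta)$, uniformly over marginals $p_v$ with entries at least $\epsilon$.
\end{itemize}
\end{thm}

We cover $\cW(\delta)$ by rotated boxes and count the rotations. This is a metric analogue of the way in which the dimension of a stratum of a null cone is computed from a flag and a linear space \cite{hesselink}. Put $h=\frac12\log(1/\delta)$, so that $\delta^{\kappa/2}=e^{-\kappa h}$.

\subsection{Profiles and boxes}
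Every vertex $v$ has $m_v$ \textit{indices}. A \textit{profile} assigns to each index $a$ of an inner vertex $v$ a \textit{height} $z_a\geq0$ and an \textit{owner}, which is a neighbour of $v$. The indices of a terminal have height $h$ and no owner. For a neighbour $u$ of $v$ set
$$
y_a^u=z_a\ \mbox{ if $u$ owns $a$},\qquad y_a^u=-z_a\ \mbox{ otherwise}.
$$
For two indices of the same inner vertex let $d(a,b)=|z_a-z_b|$ if they have the same owner and $d(a,b)=z_a+z_b$ if not. Then $|y_a^u-y_b^u|\leq d(a,b)$ for every $u$.

A \textit{frame} $U$ consists of an orthonormal basis $(f_a)$ of $\R^{m_v}$ for every $v$, standard at the terminals. Frames form a product of orthogonal groups, which we equip with the Haar probability measure. For each $u\to v$ define two boxes in $\R^{m_v}$:
$$
K_{uv}=\{x:\,|\langle x,f_a\rangle|\leq e^{y_a^u}\ \mbox{for all }a\},\qquad
K^*_{uv}=\{x:\,|\langle x,f_a\rangle|\leq e^{-y_a^u}\ \mbox{for all }a\}.
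$$
Since an index has at most one owner,
\begin{equation}\label{eq:nested}
K_{wv}\subseteq K^*_{uv}\qquad\mbox{for }w\neq u.
\end{equation}
Let $\cB_\rho(U)$ be the set of all $R$ such that
$$
|\langle f_a,R_{vu}f_b\rangle|\quad\leq\quad\rho\,\min\{1,e^{y_a^u+y_b^v}\}
$$
for every edge $uv$, every index $a$ of $v$ and every index $b$ of $u$. Up to a change of constants this says that $\|R_{vu}\|\leq C$ and $R_{vu}K^*_{vu}\subseteq CK_{uv}$. For fixed $\rho$ we have $\vol\cB_\rho(U)\asymp e^{-\Psi_1}$, where we define
$$
\Psi_1=\sum_{uv}\sum_{a,b}(-y_a^u-y_b^v)_+,\qquad \Psi_2=\sum_{v\ \rm inner}\ \sum_{a<b}d(a,b).
$$

For $t>0$ let $l_{uv}(t)$ be the number of indices $a$ of $v$ with $y_a^u>t$. Let $o_{uv}(t)$ be the number of indices $b$ of $u$ with $-y_b^v>t$. For $t<h$ these numbers are related as in Definition~\ref{def:cut}, and $l(t)$ satisfies (R1) and (R2).

\begin{lem}\label{lem:levels}
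For every profile
$$
\Psi_1-\Psi_2\quad=\quad\int_0^\infty\sum_{u\to v}\big(o_{uv}(t)-l_{uv}(t)\big)\big(m_v-l_{uv}(t)\big)\,dt .
$$
\end{lem}
\begin{proof}
For real $y,y'$ the number $(-y-y')_+$ is the sum of the lengths of the sets $\{t>0:y\leq t<-y'\}$ and $\{t>0:y'\leq t<-y\}$. Hence $\Psi_1=\int\sum_{u\to v}o_{uv}(t)(m_v-l_{uv}(t))\,dt$. Similarly, $d(a,b)$ is the sum over $u$ of the length of the set of $t>0$ for which exactly one of $y_a^u$, $y_b^u$ exceeds $t$. Hence $\Psi_2=\int\sum_{u\to v}l_{uv}(t)(m_v-l_{uv}(t))\,dt$.
\end{proof}

\subsection{The upper bound}
For $u\to v$ let $i$ run over the terminals on the side of $u$, and form the block rows
$$
O_{uv}=e^h\,[R_{ui}]_i,\qquad A_{uv}=e^h\,[R_{vi}]_i=R_{vu}O_{uv}.
$$
These are the signals which leave $u$ and arrive at $v$. If $u$ is a terminal then $O_{uv}$ is $e^h$ times the identity. Otherwise $O_{uv}=[A_{wu}]_{w\neq v}$.

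We call a profile \textit{admissible} if its heights at inner vertices are integers in $[0,h+C_0]$, and $l(t)$ is a rank cut for all $t\in(0,h)$ outside a set of length at most $C_0$. Here $C_0$ is a sufficiently large constant. The following lemma is the core of the proof.

\begin{lem}\label{lem:frame}
Every $R\in\cW(\delta)$ lies in $\cB_C(U)$ for some admissible profile and some frame $U$.
\end{lem}
\begin{proof}
For a matrix $A$ let $\cN(A)=\{x:|x|\leq1,\ |A^Tx|\leq1\}$. We construct the profile and the frame so that for every $u\to v$
\begin{equation}\label{eq:sandwich}
A_{uv}\B+\cN(O_{vu})\subseteq CK_{uv},\qquad K^*_{uv}\subseteq C\big(O_{vu}\B+\cN(A_{uv})\big).
\end{equation}
This implies $R\in\cB_C(U)$. Indeed, $R_{vu}$ is a contraction with $R_{vu}O_{uv}=A_{uv}$ and $O_{vu}^TR_{vu}=A_{vu}^T$, and so
$$
R_{vu}K^*_{vu}\subseteq CR_{vu}\big(O_{uv}\B+\cN(A_{vu})\big)\subseteq C\big(A_{uv}\B+\cN(O_{vu})\big)\subseteq C^2K_{uv}.
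$$
If $v$ is a terminal then $\|A_{uv}\|\lesssim e^h\delta=e^{-h}$, and (\ref{eq:sandwich}) is immediate.

Let $v$ be inner. Since $R\in\cW(\delta)$, we have $\|A_{uv}^TA_{wv}\|\lesssim1$ for $u\neq w$. Fix a large constant $s_0$. For each neighbour $u$ take the left singular vectors $g_a$ of $A_{uv}$ with singular values $s_a\geq s_0$, and let $u$ own these $a$. If $w$ owns $a$ then $s_ag_a\in A_{wv}\B$. Therefore
$$
|A_{uv}^Tg_a|\lesssim \frac1{s_a}\ \mbox{ if $u$ does not own $a$},\qquad
|\langle g_a,g_b\rangle|\lesssim \frac1{s_as_b}\ \mbox{ for }a\neq b .
$$
Thus the Gram matrix of the $g_a$ is $G=I+\Lambda\Gamma\Lambda$, where $\Lambda={\rm diag}(1/s_a)$ and $\Gamma$ is bounded independently of $s_0$. For large $s_0$ the $g_a$ are linearly independent, and the binomial series shows that $G^{-1/2}$ has the same form as $G$. Applying $G^{-1/2}$ to the $g_a$ gives orthonormal vectors
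\begin{equation}\label{eq:fg}
f_a\quad=\quad g_a+\sum_bO\Big(\frac1{s_as_b}\Big)\,g_b .
\end{equation}
Complete them to an orthonormal basis. Give the added indices $s_a=1$ and arbitrary owners, and put $z_a=\lfloor\log s_a\rfloor$ for all $a$. We have
\begin{equation}\label{eq:Af}
|A_{uv}^Tf_a|\quad\lesssim\quad e^{y_a^u}\qquad\mbox{for all }a\mbox{ and }u.
\end{equation}
For the vectors (\ref{eq:fg}) this follows from the estimates above, because $|A_{uv}^Tg_b|\lesssim s_b$ for all $b$. An added vector is orthogonal to all $g_b$, so there the left-hand side is at most $s_0$.

By (\ref{eq:Af}), $A_{uv}\B\subseteq CK_{uv}$. Let $x\in\cN(O_{vu})$. If $y^u_a\geq0$ then $|\langle x,f_a\rangle|\leq1\leq e^{y_a^u}$. Otherwise $g_a$ is a singular vector of some $A_{wv}$ with $w\neq u$. Then $|\langle x,g_a\rangle|\leq1/s_a$, and $|\langle x,f_a\rangle|\lesssim1/s_a$ by (\ref{eq:fg}). This proves the first inclusion in (\ref{eq:sandwich}).

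For the second inclusion it suffices to consider the vectors $e^{-y_a^u}f_a$. If $y_a^u\geq0$ then this vector lies in $C\cN(A_{uv})$ by (\ref{eq:Af}). Otherwise it is a bounded multiple of $s_af_a=s_ag_a+\sum_bO(1)g_b/s_b$. Here $s_ag_a\in O_{vu}\B$ and $g_b/s_b\in C\cN(A_{uv})$. This proves (\ref{eq:sandwich}).

It remains to check admissibility. Clearly $s_a\lesssim e^h$. Let $t\in(0,h)$ exceed $\log s_0$ and be at distance more than $C_1$ from the logarithm of every nonzero singular value of every $A_{uv}$, where $C_1$ is a large constant. This excludes a set of bounded length. Then $l_{uv}(t)$ is the number of singular values of $A_{uv}$ above $e^t$, and $A_{uv}$ is within $e^{t-C_1}$ of a matrix of rank $l_{uv}(t)$. It follows that $O_{uv}$, and hence $A_{uv}=R_{vu}O_{uv}$, is within $e^t$ of a matrix of rank at most $o_{uv}(t)$. This gives (R3).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:volume}(i)]
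Fix an admissible profile and let $\mathcal G$ be the union of $\cB_C(U)$ over all frames. Rotate the basis at each inner vertex by $\exp X$, where $X$ is skew-symmetric and $|X_{ab}|\leq e^{-d(a,b)}$. The conjugates of $X$ by the matrices ${\rm diag}(e^{\pm y_a^u})$ are bounded, and so are those of $\exp(\pm X)$. Hence all boxes change by bounded factors only. These rotations have Haar measure $\gtrsim e^{-\Psi_2}$. So, for a larger constant $C'$, each $R\in\mathcal G$ lies in $\cB_{C'}(U)$ for a set of frames of measure $\gtrsim e^{-\Psi_2}$. By Fubini's theorem
$$
e^{-\Psi_2}\vol\mathcal G\quad\lesssim\quad\int\vol\cB_{C'}(U)\,dU\quad\asymp\quad e^{-\Psi_1}.
$$
The integrand in Lemma~\ref{lem:levels} is bounded, vanishes for $t>h+C_0$ and equals $c(l(t))$ for $t<h$. Therefore $\Psi_1-\Psi_2\geq\kappa h-C$. There are $O(h^C)$ admissible profiles, so the bound follows from Lemma~\ref{lem:frame}.

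Suppose that $l^*$ is the only minimum rank cut. Let $J$ be the length of the set of $t\in(0,h)$ with $l(t)\neq l^*$. Costs are integers and hence $\Psi_1-\Psi_2\geq\kappa h+J-C$. The coordinates of $l(t)$ are nonincreasing, and one of them drops at each positive height $z_a$ of an inner vertex. So $l(t)=l^*$ cannot occur on both sides of $z_a$, which forces $z_a\leq J$ or $z_a\geq h-J$. Thus only $O(j^C)$ admissible profiles have $J\leq j$, for every integer $j\geq1$. Since $\sum_jj^Ce^{-j}<\infty$, the total volume is $O(e^{-\kappa h})$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:volume}(i)]
Let $l$ be a minimum rank cut. By (R2) there is a profile in which, at each inner vertex $v$, every neighbour $u$ owns $l_{uv}$ indices of height $h$, and all remaining indices have height zero. By Lemma~\ref{lem:levels}, $\Psi_1-\Psi_2=\kappa h$.

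Fix a small $\rho>0$. For each $u\to v$ consider the $l_{uv}\times o_{uv}$ block of $R_{vu}$, written in the frame $U$, which is given by $y_a^u=h$ and $y_b^v=-h$. On $\cB_\rho(U)$ its entries range over $[-\rho,\rho]$, and the blocks of $u\to v$ and $v\to u$ have no entry in common. Let $\cB'(U)\subseteq\cB_\rho(U)$ be the subset where each such block with $l_{uv}>0$ has $l_{uv}$ singular values at least $\rho/2$. By (R3), $\vol\cB'(U)\asymp e^{-\Psi_1}$. Let $\mathcal G'$ be the union of these sets over all frames.

Let $R\in\cB'(U)$. Induction from the terminals, using (\ref{eq:nested}), gives
\begin{equation}\label{eq:inbox}
O_{uv}\B\subseteq CK^*_{vu},\qquad A_{uv}\B\subseteq CK_{uv}.
\end{equation}
Taking for $v$ a terminal we get $\mathcal G'\subseteq\cW(C\delta)$.

Next we claim that the $l_{uv}$ rows of $e^{-h}A_{uv}$ with $y_a^u=h$ have least singular value $\gtrsim1$ for large $h$. By (\ref{eq:inbox}) all its other rows are $O(e^{-h})$. Suppose that $u$ is a terminal, or that the claim holds for all $w\to u$ with $w\neq v$. Then the $o_{uv}$ rows of $e^{-h}O_{uv}$ with $y_b^v=-h$ form, up to $O(e^{-h})$, a block diagonal matrix with least singular value $\gtrsim1$. The other rows are $O(e^{-h})$. Multiplying by $R_{vu}$ and using the definition of $\cB'(U)$ proves the claim for $u\to v$.

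So $A_{uv}$ has $l_{uv}$ singular values $\gtrsim e^h$. Label the corresponding left singular vectors $g_b$ by the indices of height $h$ owned by $u$. They can be chosen to depend on $R$ only. By (\ref{eq:inbox}) we have $g_b\in Ce^{-h}K_{uv}$, that is,
\begin{equation}\label{eq:pinned}
|\langle f_a,g_b\rangle|\quad\lesssim\quad e^{-d(a,b)}\qquad\mbox{for all indices $a$ of $v$}.
\end{equation}
In particular the $g_b$ at $v$ are orthonormal up to $O(e^{-2h})$. Correct them by $O(e^{-2h})$, which preserves (\ref{eq:pinned}), and complete them to an orthonormal basis depending on $R$ only.

Group the indices of height $h$ by their owners and put the indices of height zero in a last group. By (\ref{eq:pinned}) the orthogonal matrix $[\langle f_a,g_b\rangle]$ has entries $O(e^{-d(a,b)})$ below the diagonal blocks. Hence it is close to the compact group of block diagonal orthogonal matrices. Near this group the entries below the diagonal blocks define a submersion. Since $d$ vanishes within each group, the frames $U$ with $R\in\cB'(U)$ have measure $\lesssim e^{-\Psi_2}$. Fubini's theorem now gives $e^{-\Psi_1}\lesssim e^{-\Psi_2}\vol\mathcal G'$, so that $\vol\mathcal G'\gtrsim e^{-\kappa h}$. Rescaling $\delta$ by a constant finishes the proof.
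\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:volume}(ii)]
Use the set $\mathcal G'$ of a simple minimum rank cut, with $\rho$ so small that $\|R_e\|\leq\epsilon$. The variables $Z_v$ are uniformly bounded. We show by induction that for unit vectors $\xi_i$ the vectors in (\ref{eq:messages}) satisfy
$$
\omega_{uv}\in Ce^{-h}K^*_{vu},\qquad\zeta_{uv}\in Ce^{-h}K_{uv}.
$$
The first statement implies the second. The first is clear if $u$ is a terminal, and it follows from (\ref{eq:nested}) if only one edge enters $u$.

Suppose that at least two edges enter $u$. Then $u$ has degree at least three, so at most one neighbour $w$ has $l_{wu}>0$. By induction $|\zeta_{wu}|\lesssim1$ for every entering edge, and $|\zeta_{wu}|\lesssim e^{-h}$ if $l_{wu}=0$. If $l_{vu}=0$ then $K^*_{vu}\supseteq\B$, and at least one factor in (\ref{eq:messages}) is $O(e^{-h})$. If $l_{vu}>0$ then $K^*_{vu}\supseteq e^{-h}\B$, and at least two factors are $O(e^{-h})$. This completes the induction. At the terminal $j$ we obtain $|\zeta_{uj}|\lesssim e^{-2h}=\delta$.
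\end{proof}

\section{The marginal likelihood}\label{sec:ml}

In this section we return to the tree $T$ and a forest point $\theta^*$ with support $F$. Remove the edges of $F$ and split what is left at the vertices of $F$. We call the resulting trees the \textit{cells}. The terminals of a cell are vertices of $F$, which lie in distinct components of $F$. Its inner vertices are hidden vertices outside $F$, with the same degree as in $T$.

We impose two conditions on the prior.
\begin{itemize}
\item[(A1)] The density $\varphi$ is bounded away from zero near $\theta^*$.
\item[(A2)] We have $\varphi\lesssim\prod_{v\notin F}\Delta_v^{\alpha_v-1}$ for some $\alpha_v\geq\max\{1,\beta_v\}$.
\end{itemize}
Since $\prod_xM_v(x,y)\leq\min_xM_v(x,y)\leq p_v(y)$, the Dirichlet$(\alpha)$ prior satisfies them with $\alpha_v=\alpha$ whenever $\alpha\geq1$ and $\alpha\geq\beta_v$ for all $v\notin F$. A bounded density with compact support in the interior of the parameter space satisfies (A2) with arbitrarily large $\alpha_v$.

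\begin{thm}\label{th:main}
Let $\theta^*$ be a forest point with support $F$, assume (A1) and (A2), and put
$$
\lambda\quad=\quad\frac{d(F)}2+\frac14\sum_{S}\kappa(S),
$$
where the sum is over all cells. Then
$$
\log I_N\quad\leq\quad\hat\ell_N-\lambda\log N+O_P(\log\log N).
$$
If every cell has a simple minimum rank cut, then this holds with equality. If in addition the minimum rank cut of every cell is unique and $\alpha_v>\beta_v$ for all $v\notin F$, then the remainder is $O_P(1)$.
\end{thm}

We need two lemmas. The first is a standard reduction to the prior mass $\cV(\delta)$ of the set $\{\theta:|p_\theta-p^*|\leq\delta\}$, see \cite{watanabe}. It holds for any prior.

\begin{lem}\label{lem:laplace}
Let $\lambda,\gamma\geq0$. If $\cV(\delta)\gtrsim\delta^{2\lambda}$ for small $\delta$, then $\log I_N\geq\hat\ell_N-\lambda\log N+O_P(1)$. If $\cV(\delta)\lesssim\delta^{2\lambda}\log^\gamma(1/\delta)$ for small $\delta$, then $\log I_N\leq\hat\ell_N-\lambda\log N+\gamma\log\log N+O_P(1)$.
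\end{lem}
\begin{proof}
Let $\hat p$ be the empirical distribution, so that $|\hat p-p^*|=O_P(N^{-1/2})$. Up to an additive constant, the log-likelihood of $p$ is $-N\,{\rm KL}(\hat p\,\|\,p)$, and
$$
\tfrac14|p-p^*|^2-\tfrac12|\hat p-p^*|^2\ \leq\ \tfrac12|\hat p-p|^2\ \leq\ {\rm KL}(\hat p\,\|\,p)\ \leq\ \sum_x\frac{(\hat p(x)-p(x))^2}{p(x)}.
$$
As $p^*$ is positive, $N\,{\rm KL}(\hat p\,\|\,p)=O_P(1)$ uniformly for $|p-p^*|\leq N^{-1/2}$. It follows that, up to factors $\exp O_P(1)$, the quantity $I_Ne^{-\hat\ell_N}$ lies between $\cV(N^{-1/2})$ and $\sum_{j\geq0}e^{-j^2/4}\,\cV((j+1)N^{-1/2})$. This gives both statements.
\end{proof}

The second lemma is an infinitesimal form of Chang's identifiability theorem \cite{chang}. Let $F'$ be a component of $F$. Its hidden vertices all have the same $m_v=m$. Let $\Xi$ be the open set of coordinates $(p_v,R_e)$ on $F'$ such that all $p_v$ are positive and all $R_e$ have rank $m$. Summing (\ref{eq:joint}), written for $F'$, over the hidden vertices defines a smooth map $\Phi$ on $\Xi$. For a genuine parameter its value is the distribution of the leaves of $F'$.

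\begin{lem}\label{lem:rank}
The differential of $\Phi$ has constant rank $d(F')$ on $\Xi$.
\end{lem}
\begin{proof}
This is clear if $F'$ is a single leaf. Summing over a vertex $v$ of degree two with neighbours $u,w$ replaces $(p_v,R_{uv},R_{vw})$ by $R_{uv}R_{vw}$. This is a submersion onto the manifold of $m_u\times m_w$ matrices of rank $m$, and it lowers the dimension by $m+m^2=k_vm_v$. After all these vertices are removed we have a manifold of dimension $d(F')$. We show that the induced map is an immersion. For two leaves this is clear, so suppose that there are hidden vertices, all of degree at least three.

Write $M_{vw}$ for the matrix with entries $p_w(y)(1+Z_v(x)^TR_{vw}Z_w(y))$. These matrices multiply along paths. For hidden $v$ their rows are linearly independent and each row sums to one. Let $v$ be hidden and $i$ any leaf. Choose two more leaves so that the three lie in distinct branches at $v$. Their joint table is
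$$
\sum_xp_v(x)\,r_x\otimes r'_x\otimes r''_x,
$$
where $r_x$, $r_x'$, $r_x''$ are the rows of the three matrices leading from $v$ to these leaves. Consider a tangent vector in the kernel of the differential. Differentiate the table and contract the last two factors with functionals dual to $r'_x$ and $r''_x$. This shows that $\dot r_x$ is proportional to $r_x$. Its entries sum to zero and so $\dot r_x=0$. By symmetry $\dot r'_x=0$ and $\dot r''_x=0$, and then $\dot p_v=0$. Thus $\dot M_{vi}=0$ for all hidden $v$ and all leaves $i$. For adjacent hidden vertices $v,w$ choose a leaf $i$ beyond $w$. Then $M_{vi}=M_{vw}M_{wi}$ gives $\dot M_{vw}=0$. Hence the tangent vector is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:laplace} it suffices to estimate $\cV(\delta)$. The boundary of the parameter space has measure zero, so we use the coordinates of Lemma~\ref{lem:jac}. Note that $p^*$ is the product of its marginals on the components of $F$.

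We begin with the upper bound. Let $|p_\theta-p^*|\leq\delta$ with $\delta$ small. For leaves $i,j$ the marginal $p_i$ and the matrix $R_{ij}$ are smooth functions of $p_\theta$, and so they are within $O(\delta)$ of their values at $\theta^*$. Every edge and every hidden vertex $v$ of $F$ lies on a path in $F$ between two leaves $i,j$. Let $m$ be the common value of $m_v$ for the hidden vertices of this path. At $\theta^*$ the matrix $R_{ij}$ has rank $m$. Hence at $\theta$ its $m$th singular value is $\gtrsim1$. All factors are contractions, so the same holds for each edge matrix on the path and for $R_{iv}$. Similarly, the joint table of $X_i$ and $X_j$ has its $(m+1)$st singular value $\gtrsim1$. This table is a sum of $m+1$ matrices of rank one with norms at most $p_v(x)$. Therefore $p_v(x)\gtrsim1$ for all $x$.

So the coordinates on each component of $F$ stay in a fixed compact subset of $\Xi$. By Lemma~\ref{lem:rank} and the constant rank theorem, applied in finitely many charts, the coordinates on $F$ lie in a set of volume $O(\delta^{d(F)})$.

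Let $v,v'$ be distinct terminals of a cell $S$. If $v$ is hidden choose a leaf $i$ as above, and otherwise put $i=v$. Choose $i'$ for $v'$ in the same way. The leaves $i,i'$ lie in different components of $F$, and hence
$$
R_{iv}R_{vv'}R_{v'i'}\quad=\quad R_{ii'}\quad=\quad O(\delta).
$$
The matrices $R_{iv}$ and $R_{i'v'}$ have bounded left inverses, so $R_{vv'}=O(\delta)$. This means that the edge matrices of $S$ lie in the set $\cW(C\delta)$ of this cell, which we denote by $\cW_S(C\delta)$.

If $\Delta_v<\delta^L$ then some entry of $\theta$ is below $\delta^{L/k_v}$. Since $\varphi$ is bounded, this has prior mass $O(\delta^{2\lambda})$ for a large constant $L$. By Lemma~\ref{lem:jac} and (A2),
$$
\cV(\delta)\ \lesssim\ \delta^{2\lambda}+\delta^{d(F)}\prod_S\vol\cW_S(C\delta)\prod_{v\notin F}\int_{\Delta_v\geq\delta^L}\Delta_v^{\alpha_v-\beta_v-1}dp_v .
$$
Each of the last integrals is bounded if $\alpha_v>\beta_v$, and is at most a power of $\log(1/\delta)$ if $\alpha_v=\beta_v$. Theorem~\ref{th:volume}(i) now gives $\cV(\delta)\lesssim\delta^{2\lambda}\log^C(1/\delta)$. Under the last assumptions of the theorem no logarithm occurs.

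For the lower bound we work in a small fixed neighbourhood of $\theta^*$, where the prior density in our coordinates is $\gtrsim1$. Let $p_v$ for $v\notin F$ vary freely. On each component of $F$ require that $\Phi$ be within $\delta$ of its value at $\theta^*$. By Lemma~\ref{lem:rank} this leaves volume $\gtrsim\delta^{d(F)}$. On each cell take the set given by Theorem~\ref{th:volume}(ii) with a small $\epsilon$; recall that these edge matrices vanish at $\theta^*$. Altogether we obtain a set of prior mass $\gtrsim\delta^{2\lambda}$.

Take $\theta$ in this set and sum (\ref{eq:joint}) over the inner vertices of a cell $S$. The factors of $S$ are replaced by
$$
1+\sum_{I\neq\emptyset}\Big\langle\mu_I^S,\ \bigotimes_{v\in I}Z_v\Big\rangle,
$$
where $I$ runs over sets of terminals and $\mu_I^S$ are the moments of the model on $S$. By Proposition~\ref{prop:cum} each $\mu_I^S$ is a sum of products of tree cumulants of $S$, and so this factor is $1+O(\delta)$. Hence $p_\theta$ is within $O(\delta)$ of the product of the values of $\Phi$ over the components of $F$. Thus $|p_\theta-p^*|\lesssim\delta$, and $\cV(\delta)\gtrsim\delta^{2\lambda}$ follows.
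\end{proof}

\begin{cor}\label{cor:cases}
Under (A1) and (A2), equality holds in Theorem~\ref{th:main} at every forest point in each of the following cases.
\begin{itemize}
\item[(i)] All hidden vertices have degree at least three and $k$ states, and all leaves have at least $k$ states.
\item[(ii)] All hidden vertices of degree at least three are binary.
\end{itemize}
\end{cor}
\begin{proof}
In case (i) every cell is a single edge or is covered by Proposition~\ref{prop:closed}. In case (ii) every rank cut is simple by (R2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gmm}]
Every hidden vertex has a parent and two children, so $\beta_v=(k-1)/2$ and (A1), (A2) hold. By Proposition~\ref{prop:closed}, or trivially for a single edge, the only minimum rank cut of each cell is $l=0$. Its cost is $(k-1)^2$ for each terminal. The cells have $w$ terminals in total, and the result follows from Theorem~\ref{th:main}.
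\end{proof}

\section{Priors and long branches}\label{sec:appl}

\subsection{The threshold for the prior}
A hidden vertex can also stop transmitting information because all but one of its states become rare. Condition (A2) makes this too expensive. A similar dichotomy between emptying and merging components was found for overfitted mixtures by Rousseau and Mengersen \cite{rm}. The next result shows that the threshold $(k-1)/2$ is the right one.

\begin{prop}\label{prop:sharp}
Let $T$ be a trivalent tree with $n$ leaves, rooted at a leaf, with $k$ states at every vertex. Let $p^*$ be a positive product distribution and take the Dirichlet$(\alpha)$ prior with $0<\alpha<(k-1)/2$. If $n$ is so large that $\alpha(n+k-3)<n(k-1)/2$, then the formula in Theorem~\ref{th:gmm} is false.
\end{prop}
\begin{proof}
Put $m=k-1$. Here $d(F)=nm$ and $w=n$, so the formula predicts $2\lambda=nm+nm^2/2$. For the child of the root require $M_v(x,y)\leq\delta$ for all $x$ and all $y\geq1$. For the other $n-3$ hidden vertices require this only for $x=0$. Then all hidden variables are zero with probability $1-O(\delta)$. Require also that the root distribution, and the rows $M_i(0,\cdot)$ of the other leaves, be within $\delta$ of the marginals of $p^*$. These conditions give $|p_\theta-p^*|\lesssim\delta$. They have prior mass $\gtrsim\delta^{2\lambda'}$, where $2\lambda'=nm+\alpha m(k+n-3)<2\lambda$. Now apply Lemma~\ref{lem:laplace}.
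\end{proof}

\subsection{Long branch attraction}
In phylogenetics a null edge is a branch of infinite length. Bayesian methods are known to be biased towards trees which put long branches together \cite{susko}. Theorem~\ref{th:gmm} measures this effect in the limit of infinite lengths.

Let $T_0$ be a trivalent tree with at least three leaves, a positive root distribution and positive invertible $k\times k$ transition matrices. Add $s\geq2$ observed variables with positive distributions on $k$ states, independent of each other and of the rest. The resulting distribution $p^*$ lies in the model of every trivalent tree $T$ obtained by attaching the new leaves to $T_0$. In such a tree the new leaves form a number $g(T)\in\{1,\ldots,s\}$ of pendant subtrees, attached at distinct points on the edges of $T_0$.

\begin{cor}\label{cor:lba}
Let $T$ and $T'$ be two such trees, rooted at leaves, with Dirichlet$(\alpha)$ priors, where $\alpha\geq1$ and $\alpha>(k-1)/2$. Then
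$$
\log\frac{I_N(T)}{I_N(T')}\quad=\quad\frac{(k-1)^2}4\,\big(g(T')-g(T)\big)\log N+O_P(1).
$$
\end{cor}
\begin{proof}
A positive invertible transition matrix is a product of two such matrices, as one sees by taking one factor close to the identity. Hence $p^*$ comes from a forest point of $T$. Its support consists of a subdivision of $T_0$ and $s$ isolated leaves. Subdividing an edge does not change $d(F)$, so this number is the same for $T$ and $T'$. The cells are the pendant subtrees, and so $w=s+g(T)$. By the proof of Lemma~\ref{lem:laplace}, both maximized log-likelihoods are within $O_P(1)$ of the log-likelihood of $p^*$. It remains to apply Theorem~\ref{th:gmm}.
\end{proof}

\begin{exmp}
Let $k=4$, $s=2$ and $\alpha=2$. The distribution $p^*$ says nothing about the position of the two new leaves. Nevertheless, the Bayes factor of a tree in which they are siblings against a tree in which they are not grows like $N^{9/4}$. For binary data the rate is only $N^{1/4}$. The usual Bayesian information criterion gives both trees the same penalty.
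\end{exmp}

\begin{thebibliography}{99}

\bibitem{aoyagi} M. Aoyagi, Consideration on the learning efficiency of multiple-layered neural networks with linear units, \textit{Neural Networks} 172 (2024), 106132.

\bibitem{aw} M. Aoyagi and S. Watanabe, Stochastic complexities of reduced rank regression in Bayesian estimation, \textit{Neural Networks} 18 (2005), 924--933.

\bibitem{chang} J. T. Chang, Full reconstruction of Markov models on evolutionary trees: identifiability and consistency, \textit{Math. Biosci.} 137 (1996), 51--73.

\bibitem{factor} M. Drton, E. Gross, D. Kosta, A. Leykin, A. McCormack, S. Sullivant and D. Windisch, Singular learning theory for factor analysis, arXiv:2511.15419.

\bibitem{dlwz} M. Drton, S. Lin, L. Weihs and P. Zwiernik, Marginal likelihood and model selection for Gaussian latent tree and forest models, \textit{Bernoulli} 23 (2017), 1202--1232.

\bibitem{drtonplummer} M. Drton and M. Plummer, A Bayesian information criterion for singular models, \textit{J. R. Stat. Soc. Ser. B} 79 (2017), 323--380.

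\bibitem{hesselink} W. H. Hesselink, Desingularizations of varieties of nullforms, \textit{Invent. Math.} 55 (1979), 141--163.

\bibitem{lancaster} H. O. Lancaster, The structure of bivariate distributions, \textit{Ann. Math. Statist.} 29 (1958), 719--736.

\bibitem{lr} S. Pepin Lehalleur and R. Rim\'anyi, Geometry of fibers of the multiplication map of deep linear neural networks, arXiv:2411.19920.

\bibitem{rm} J. Rousseau and K. Mengersen, Asymptotic behaviour of the posterior distribution in overfitted mixture models, \textit{J. R. Stat. Soc. Ser. B} 73 (2011), 689--710.

\bibitem{rusakov} D. Rusakov and D. Geiger, Asymptotic model selection for naive Bayesian networks, \textit{J. Mach. Learn. Res.} 6 (2005), 1--35.

\bibitem{susko} E. Susko, Bayesian long branch attraction bias and corrections, \textit{Syst. Biol.} 64 (2015), 243--255.

\bibitem{watanabe} S. Watanabe, \textit{Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.

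\bibitem{yamazaki} K. Yamazaki and S. Watanabe, Stochastic complexity of Bayesian networks, in \textit{Proceedings of the 19th Conference on Uncertainty in Artificial Intelligence}, 2003.

\bibitem{zbic} P. Zwiernik, An asymptotic behaviour of the marginal likelihood for general Markov models, \textit{J. Mach. Learn. Res.} 12 (2011), 3283--3310; arXiv:1012.0753.

\bibitem{lcum} P. Zwiernik, $L$-cumulants, $L$-cumulant embeddings and algebraic statistics, \textit{J. Algebr. Stat.} 3 (2012), 11--43; arXiv:1011.1722.

\bibitem{zs} P. Zwiernik and J. Q. Smith, Tree cumulants and the geometry of binary tree models, \textit{Bernoulli} 18 (2012), 290--321; arXiv:1004.4360.

\end{thebibliography}

\end{document}
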